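# A One-Inequality Proof of Bellare's Bound on the Spectral Norm of a Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simple proof of Bellare's theorem that the spectral norm of a decision tree, with arbitrary boolean functions at its nodes, is at most the weight of the tree. When the minus sign is treated as a variable, the tree and its weight become two specializations of one polynomial with nonnegative coefficients. The theorem then reduces to $|a-b|\le a+b$ for $a,b\ge 0$. The proof needs no induction on the tree and no lemma about norms of sums or products.

The same polynomial gives the exact loss in the bound, and shows that no better bound can be stated in terms of the shape of the tree and the norms of its nodes.

## 1 Introduction

Bellare's theorem [Be] compares two numbers attached to a decision tree: its spectral norm and its weight. We start with the first.

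### 1.1 Definitions

For $z\subseteq\{1,\dots,n\}$, the *parity* $\chi_z$ is the monomial $\prod_{j\in z}x_j$. Each real function $f$ on the cube $\{-1,+1\}^n$ has exactly one expansion $f=\sum_z\widehat f(z)\chi_z$, its *Fourier series*. Its *spectral norm* is

$$L(f)=\sum_z|\widehat f(z)|.$$

### 1.2 The Problem

Boolean functions of polynomially bounded spectral norm can be learned efficiently with membership queries under the uniform distribution [KM], and they have small threshold circuits of depth two [BS]. To find such functions, Bellare considered *universal decision trees*, in which every node $i$, internal or not, carries an arbitrary boolean function $g_i$. He proved the following.

**Theorem 1.1 (Main Theorem [Be])** *Every universal decision tree $T$ satisfies*

$$L(T)\;\le\;\sum_{\text{leaves } l}L(g_l)\prod_{\text{ancestors } i\text{ of } l}\tfrac12\,[1+L(g_i)].$$

The right side is the *weight* $w(T)$.

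Bellare first shows that multiplication by a parity preserves $L$. He then proves

$$L(f+g)\le L(f)+L(g),\qquad L(fg)\le L(f)L(g), \tag{1}$$

and applies these inequalities in an induction on the tree. A second induction puts the bound in closed form.

The simplest alternative we know writes the tree as a sum over its root-to-leaf paths. This is the usual treatment of ordinary and parity decision trees; see [KM, Lemma 5.1], [OD, Fact 3.15 and Proposition 3.16] and [AFH, Section 4]. Sanders [Sa, Section 1] states the path formula for arbitrary queries and combines it with (1) to bound the norm of coset decision trees. The same reasoning proves Theorem 1.1, and it is the closest earlier argument to ours.

That argument takes only a few lines if (1) is quoted. But (1) is Bellare's Lemma 3.6, which holds all the Fourier analysis in his proof. A complete version must prove the sum inequality, expand a product of two Fourier series to prove the product inequality, and then estimate each branching factor, each path, and the sum over paths. Our aim is to remove these steps.

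### 1.3 Our Solution

Estimates are needed only because terms of opposite sign can cancel. For a polynomial with nonnegative coefficients there is nothing to estimate: the absolute values of its coefficients add up to its value at $(1,\dots,1)$. That value can be read from any formula for the polynomial, without expanding it.

We therefore write a new variable $t$ for each minus sign in the path formula. Setting $t=-1$ gives back the tree. Setting every variable to $1$ gives the weight. Cancellation is accounted for once, at the end.

| | Bellare | Path formula with (1) | This paper |
|---|---|---|---|
| Induction on the tree | yes | no | no |
| Lemma for $L(f+g)$ | yes | yes | no |
| Lemma for $L(fg)$ | yes | yes | no |
| Norms that are estimated | every subtree | every factor, every path, and $T$ | $T$ only |

All three proofs use the fact that a product of parities is a parity, which enters here as $x_j^2=1$. The earlier proofs are already short, so the saving is in the intermediate statements: we have none, at the price of one extra variable.

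The ingredients are classical. The path formula is credited above. Controlling a series by one with nonnegative coefficients is Cauchy's method of majorants (see [Ev, Section 4.6]). Carrying positive and negative contributions separately through sums and products, and subtracting last, is familiar from the class GapP [FFK]. We claim only their use to prove Theorem 1.1, which we have not seen elsewhere.

### 1.4 Applications

Bellare's results on learning $O(\log n)$-term DNF, learning decision trees, and threshold circuits use only the statement of Theorem 1.1, so they follow as before. The new proof also shows exactly what the bound loses (Section 4.1), and this leads to a converse (Section 4.2).

**Theorem 1.2** *For every universal decision tree $T$ there is a tree $T'$ on more variables, with the same shape and the same spectral norm at each node, such that $L(T')=w(T)$.*

## 2 Preliminaries

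Boolean functions take values in $\{-1,+1\}$. We write $\mathbf 1$ for the point $(1,\dots,1)$, so that $\chi_z(\mathbf 1)=1$ for all $z$. An empty product equals $1$.

From Fourier analysis we use only the existence and uniqueness of the Fourier series, which are needed to define $L$. They hold because the indicator of a point $u$ is $\prod_j\frac12(1+u_jx_j)$. Thus the $2^n$ parities span the $2^n$-dimensional space of functions on the cube, and so form a basis.

## 3 Main Theorem

We give the two definitions in full, and then the proof.

**Definition 3.1** *A* universal decision tree $T$ *is a finite rooted tree in which each internal node has a left and a right child, and each node $i$ carries a function $g_i:\{-1,+1\}^n\to\{-1,+1\}$. An input $x$ walks down from the root, turning left at $i$ if $g_i(x)=-1$ and right otherwise. If it ends at the leaf $l$, then $T(x)=g_l(x)$.*

We write $i\prec l$ when $i$ is an ancestor of $l$ other than $l$ itself.

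**Definition 3.2** *The* weight *of $T$ is* $\;w(T)=\sum_{\text{leaves } l}L(g_l)\prod_{i\prec l}\frac12[1+L(g_i)]$.

Bellare also describes the weight recursively. A single node labeled $g$ has weight $L(g)$, and a root labeled $g$ multiplies the total weight of its two subtrees by $\frac12[1+L(g)]$. Taking the root's factor out of the sum above gives this recursion, so the next theorem covers both of his formulations.

**Theorem 3.3 (Main Theorem)** *Every universal decision tree $T$ satisfies $L(T)\le w(T)$.*

**Proof:** Let $t$ be a new variable. In the Fourier series of $g_i$, replace each negative coefficient $-c$ by $ct$, and call the result $G_i(t,x)$. Then $G_i(-1,x)=g_i(x)$ and $G_i(1,\mathbf 1)=L(g_i)$. Put

$$P(t,x)\;=\;\sum_{\text{leaves } l}G_l\prod_{i\prec l}\tfrac12\,[1+s_{il}\,G_i], \tag{2}$$

where $s_{il}=t$ if the path to $l$ turns left at $i$, and $s_{il}=1$ if it turns right.

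By the definition of weight, $P(1,\mathbf 1)=w(T)$. Also $P(-1,x)=T(x)$ on the cube. Indeed, at $t=-1$ the factor for $i$ is $1$ if $g_i(x)$ points toward $l$ and $0$ otherwise, so only the leaf reached by $x$ contributes.

Formula (2) contains no negative number and no subtraction. Multiplying out and using $t^2=x_j^2=1$, we therefore get numbers $a_z,b_z\ge0$ such that

$$P(t,x)\;=\;\sum_z\,(a_z+b_zt)\,\chi_z(x) \tag{3}$$

whenever all the variables are $\pm1$. At $t=-1$ this is the Fourier series of $T$. Hence

$$L(T)\;=\;\sum_z|a_z-b_z|\;\le\;\sum_z(a_z+b_z)\;=\;P(1,\mathbf 1)\;=\;w(T).\qquad\blacksquare$$

## 4 Applications

The proof of the main theorem is complete. We now use the numbers $a_z,b_z$ of (3) to see how sharp it is.

### 4.1 The Loss in the Bound

**Proposition 4.1** $\;w(T)-L(T)=2\sum_z\min(a_z,b_z)$.

**Proof:** Apply $a+b-|a-b|=2\min(a,b)$ to the last display of Section 3. ■

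For example, label the root $x_1$, its left leaf $x_2$, and its right leaf $1$. Then

$$P=\tfrac12(1+x_1+x_2+t\,x_1x_2).$$

No parity occurs both with and without $t$, and $L(T)=w(T)=2$. If both leaves are labeled $1$ instead, then $P=1+\frac12(1+t)x_1$. The two terms in $x_1$ cancel at $t=-1$, and $L(T)=1$ while $w(T)=2$.

### 4.2 Optimality of the Weight

Cancellation can be prevented by giving each node its own variables.

**Proof of Theorem 1.2:** Give node $i$ a private block $(y_i,x^{(i)})$ of $n+1$ variables, and relabel it by $y_i\,g_i(x^{(i)})$. Call the resulting tree $T'$. Each new label has the same list of nonzero Fourier coefficients as the old one. So the norms of the nodes are unchanged, and $w(T')=w(T)$.

Multiply out (2) for $T'$. A term arises by choosing a leaf $l$, a term of $G_l$, and, for each $i\prec l$, either $1$ or a term of $s_{il}G_i$. Since the blocks are disjoint, the parity in the resulting term determines all these choices:

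- A term of $G_i$ was used exactly when $y_i$ occurs, and the variables from block $i$ tell which term it was.
- The leaf $l$ is the only leaf whose variable $y_l$ occurs.

Each parity thus receives at most one term, so $\min(a_z,b_z)=0$ for all $z$. By Proposition 4.1, $L(T')=w(T')=w(T)$. ■

## 5 Extensions

The proof of Theorem 3.3 uses boolean values only at internal nodes. It therefore holds word for word when the leaves carry arbitrary real functions.

Bellare [Be, Section 7] also gives a separate theorem for non-uniform product distributions, with a different norm and a different weight. We do not treat that variant. Its basis functions do not square to $1$, so the passage from (2) to (3) does not apply as written.
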